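\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newcommand{\ksp}{$\mbox{K-sets}^+$}

\begin{document}

\title{$\mbox{K-sets}^+$ Can Take Exponential Time for Data Points
with a Block Diagonal Similarity Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the number of iterations of the \ksp{} clustering
algorithm of Chang, Chang, Lee and Liou. For a fixed number $K$ of sets and a
sparse $n\times n$ similarity matrix, one iteration takes linear time. We first
show that, for every fixed $K\ge2$, the algorithm can need $2^{\Omega(n)}$
iterations on a nonnegative positive definite matrix that is, up to a
permutation, block diagonal with blocks of size at most {\em two}. Predicting its
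output on such matrices is PSPACE-complete. For $K=2$ this block size is the
smallest possible, as diagonal matrices allow only $O(n^3)$ moves. We then show
that changing the order of the data points cannot give a polynomial bound. There
are signed positive definite matrices, with at most three nonzero elements per
row and blocks of size at most 20, on which {\em every} sequence of improving
moves to a local optimum has length $2^{\Omega(n)}$. The lower bounds use a
worst-case initial partition and integer elements of $O(n)$ bits. On all of these
matrices, a globally optimal partition can be found in polynomial time.
\end{abstract}

{\bf keywords:} Clustering; local search; lower bounds

\section{Introduction}

Many clustering algorithms improve a partition by moving one data point at a
time. The classical example is Hartigan's method for the K-means objective
\cite{hartigan,telgarsky}, which also has a kernel version \cite{franca}. Building
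on the K-sets algorithm for metric spaces \cite{ksets}, Chang, Chang, Lee and Liou
\cite{source} proposed the \ksp{} algorithm, which accepts any symmetric similarity
matrix. For $n$ points, $K$ sets and $m$ nonzero elements, they implemented it in
time $O((Kn+m)I)$, where $I$ counts the passes over the data. They proved that $I$
is finite. This leaves open whether sparsity, which makes each pass cheap, also
limits the number of passes.

Lower bounds are known when no sparsity is required. The K-means algorithm can
take exponential time \cite{vattani}, and predicting its output is PSPACE-complete
\cite{roughgarden}. For Hartigan's method, Manthey and van Rhijn \cite{mvr} found
an exponentially long sequence of moves on the line, with $K=\Theta(n)$. The work
closest to ours is that of Manthey, Morawietz, van Rhijn and Sommer \cite{mmrs}.
They showed that finding a local optimum is PLS-complete for each $K\ge2$, that an
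initial partition can be exponentially far from every local optimum, and that
predicting the output is PSPACE-complete. Their instances encode instances of
Max-Cut.

Sparsity has been studied closely for objectives that are {\em sums of local
terms}. For Max-Cut, all improving sequences are short at maximum degree three
\cite{poljak}, and all can be exponentially long at degree four
\cite{monien,michel}. For general pairwise terms in two-valued variables, all are
short at degree two \cite{kcj,hhh}. All can be exponentially long with two values
at pathwidth three \cite{kv}, or with five values on a path \cite{hhh}. Triangles
that share one variable can have an exponentially long improving sequence, though
a short one is always available \cite{cohen}. Each of these lower bounds needs a
large connected graph. If the components have bounded size, then a sum of local
terms can be improved only $O(n)$ times.

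The first contribution of this paper is to show that the \ksp{} algorithm can be
slow even when every point has nonzero similarity to at most {\em one} other
point. For every fixed $K\ge2$, we construct such a matrix and an initial
partition for which the algorithm, exactly as stated in \cite{source}, takes
$\Omega(3^{n/8})$ iterations (Theorem \ref{the:counter}). Predicting its output on
these matrices is PSPACE-complete (Theorem \ref{the:pspace}). For $K=2$ the block
size cannot be reduced, because diagonal matrices allow only $O(n^3)$ moves
(Theorem \ref{the:diagonal}).

The second contribution is a lower bound that does not depend on the order of the
points (Theorem \ref{the:rings}). Here negative similarities are used, and the
similarity graph has maximum degree two and components of at most 20 points. From
a suitable initial partition, there is exactly one improving move at each of the
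first $\Omega(3^{n/20})$ steps. To our knowledge, no superpolynomial lower bound
was known for the \ksp{} algorithm or Hartigan's method on matrices with blocks of
bounded size.

Both contributions come from the division by the set sizes in the objective
function. When the sizes of two sets differ by one, this division acts as a single
integer register that all the points share (Lemma \ref{lem:machine}). Points in
different blocks communicate through that register.

\section{Clustering with two sets of nearly equal size}

\subsection{The \ksp{} algorithm}

Let $G=(g(x_i,x_j))$ be a symmetric matrix on the points $x_1,\ldots,x_n$, and
write $g(S,S)=\sum_{x,y\in S}g(x,y)$. The objective of a partition into $K$
nonempty sets is
\begin{equation}\label{eq:objective}
F=\sum_{k=1}^K\frac{g(S_k,S_k)}{|S_k|}.
\end{equation}
A {\em move} takes a point from a set of size at least two and puts it in another
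set. It is {\em improving} if $F$ strictly increases.

In one {\em iteration}, the \ksp{} algorithm visits $x_1,\ldots,x_n$ in this order
and puts each point in the set at the smallest adjusted $\Delta$-distance from it.
By \cite[Appendix A]{source}, a move increases $F$ by the distance to the old set
minus the distance to the new set. So the visited point makes its best improving
move if it has one, and stays otherwise. The algorithm stops after an iteration
with no move.

The {\em similarity graph} joins two distinct points if their similarity is
nonzero. We call its connected components the {\em blocks} of $G$. The points of a
block need not be consecutive in the visiting order.

If $K$ and the block sizes are bounded by constants, then $F$ can be maximized in
polynomial time. Indeed, once the $K$ set sizes are fixed, $F$ is a sum over the
blocks, and dynamic programming only has to record how many points each set has
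received. As in \cite{hhh}, our lower bounds therefore cannot come from
PLS-completeness, unless every problem in PLS is solvable in polynomial time.

\subsection{Reflection machines}

All our lower bounds are built in the following model.

\begin{definition}{\bf (Reflection machine)}
A reflection machine has $\ell$ {\em cells}, with integer {\em centers} $a_i$ and
integer {\em couplings} $w_{ij}=w_{ji}$ for $i\ne j$. A state consists of a
{\em sign} $\sigma_i=\pm1$ for each cell, a {\em phase} $\mu=\pm1$ and an integer
{\em register} $z$. Initially $\mu=1$. The {\em threshold} of cell $i$ is
\begin{equation}\label{eq:threshold}
\theta_i=a_i+\sum_{j\ne i}w_{ij}\sigma_i\sigma_j .
\end{equation}
Cell $i$ is {\em enabled} if $\sigma_i=\mu$ and $z>\theta_i$. {\em Firing} it sets
\begin{equation}\label{eq:fire}
\sigma_i\leftarrow-\sigma_i,\qquad \mu\leftarrow-\mu,\qquad z\leftarrow2a_i-z .
\end{equation}
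\end{definition}

The next lemma turns a machine into a similarity matrix. Its proof, in Appendix A,
forces two set sizes to differ by exactly one. Bisections with this property were
also an intermediate step in \cite{mmrs}.

\begin{lemma}\label{lem:machine}
Let $K\ge2$, and consider a machine whose initial signs add up to $1$. In
polynomial time, one can construct a positive definite integer matrix $G$ on
$n=\ell+K+2$ points and an initial partition with the following properties.
\begin{itemize}
\item[(i)] For distinct $i,j\le\ell$, $g(x_i,x_j)=w_{ij}$. The other points form
separate blocks of size at most two, with positive elements.
\item[(ii)] Identify the sign $+1$ with $x_i\in S_1$ and the sign $-1$ with
$x_i\in S_2$. Then the initial partition corresponds to the initial state. In
every state reached from it, the improving moves are exactly the firings of the
enabled cells.
\item[(iii)] If $A\ge1$ bounds the absolute values of the centers, the couplings
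and the initial register, then those of the elements of $G$ are at most
$n^{O(1)}A$.
\end{itemize}
\end{lemma}

For a finite run, the condition on the signs can always be met by adding
{\em idle} cells. These have no couplings, and their centers exceed every value of
$z$ in the run.

\section{Blocks of size two}

\subsection{Links}

In this section, a cell is either {\em single}, with no coupling, or is coupled
positively to exactly one other cell. Such a pair is called a {\em link}. A link is
{\em full} if its two signs differ and {\em empty} otherwise, so firing either cell
changes its state.

We describe a cell with center $a$ and coupling $w$ by the interval
$[u,v]=[a-w,a+w]$. The two intervals of a link have the same length, and a single
cell has $u=v$. By (\ref{eq:threshold}) and (\ref{eq:fire}), the threshold of a
cell is $u$ if its link is full and $v$ otherwise, and firing it replaces $z$ by
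$u+v-z$.

It is convenient to ignore the phase at first. In the {\em free run}, the cells are
visited in cyclic order, and a visited cell fires whenever $z$ exceeds its
threshold. The free run depends on the initial signs only through the states of
the links. The phase at its $j$th firing is $(-1)^{j-1}$.

\begin{proposition}\label{prop:free}
Suppose that the free run satisfies the following condition.
\begin{itemize}
\item[(P)] For every cell, the phases at its successive firings alternate,
beginning with its initial sign.
\end{itemize}
Then the \ksp{} algorithm on the matrix of Lemma \ref{lem:machine} follows the free
run, iteration by iteration.
\end{proposition}

This follows by induction on the visits. By (P), a cell that fires in the free run
has $\sigma_i=\mu$ and is enabled. A cell that does not fire has $z\le\theta_i$ and
is not enabled.

\subsection{A ternary counter}

When $z$ is just above the threshold, emptying a link raises $z$ by about the
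length of its intervals, and filling a link lowers $z$ by about that length. Thus
one long link can refill several shorter ones. The machine in Table
\ref{tab:counter} uses this to count in base three. For $1\le k\le N$ and $r=1,2$,
it has links $B_{k,r}$ and $T_{k,r}$ of length
\begin{equation}\label{eq:lengths}
c_k=(P+12)3^{k-1}-2 .
\end{equation}
The links $B_{k,1}$ and $B_{k,2}$ store the $k$th digit. Initially $z=0$, every
$B_{k,r}$ is full, and every $T_{k,r}$ is empty. For now $P=0$, and the list $\Pi$
in the table contains no cells.

\begin{table}[t]
\centering
\caption{The cells of the counter, in visiting order.}
\label{tab:counter}
\begin{tabular}{|c|c|c|}
\hline
link & interval & initial sign\\ \hline
\multicolumn{3}{|l|}{first group: for $k=1,\ldots,N$, for $r=1,2$}\\ \hline
$B_{k,r}$ & $[-1,\,c_k-1]$ & $-(-1)^r$\\
$T_{k,r}$ & $[-3,\,c_k-3]$ & $(-1)^r$\\ \hline\hline
single & $[-5,-5]$ & $+1$\\ \hline\hline
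\multicolumn{3}{|l|}{second group: for $k=N,\ldots,1$}\\ \hline
$B_{k,2}$ & $[2c_k-5,\,3c_k-5]$ & $+1$\\
$B_{k,1}$ & $[c_k-7,\,2c_k-7]$ & $-1$\\
$T_{k,1}$ & $[-7,\,c_k-7]$ & $-1$\\
$T_{k,2}$ & $[-7,\,c_k-7]$ & $+1$\\ \hline\hline
\multicolumn{3}{|c|}{the cells of $\Pi$}\\ \hline\hline
single & $[1,1]$ & $+1$\\ \hline
\end{tabular}
\end{table}

For example, let $N=2$, so that $c_1=10$ and $c_2=34$. The first two iterations
empty $B_{1,1}$ and $B_{1,2}$, and in each of them $z$ takes the values
$0,8,-4,-6,2,0$. The third empties $B_{2,1}$ and refills both of these links, with
the values $0,32,-4,-6,26,14,2,0$. The general case is analyzed in Appendix B and
gives our first lower bound.

\begin{theorem}\label{the:counter}
For all $K\ge2$ and $N\ge1$, there are a matrix $G$ on $n=8N+K+5$ points and an
initial partition for which the \ksp{} algorithm takes $3^N+1$ iterations. The
matrix is positive definite, its blocks have size at most two, and its elements
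are nonnegative integers of size at most $n^{O(1)}3^N$.
\end{theorem}

Large elements are unavoidable. Suppose that the elements are integers of absolute
value at most $W$. An improving move gains at least $n^{-4}$ and $|F|\le mW$, so
$I\le2n^4mW+1$. Theorem \ref{the:counter} shows that no bound of the form
$n^{O(1)}W^{1-\epsilon}$ with $\epsilon>0$ holds, even for blocks of size two.

\subsection{Computational complexity of the output}

With $P>0$, the counter hands a surplus of $P$ to the cells of $\Pi$ in each
iteration. In Appendix C, we spend this surplus on evaluating a Boolean circuit.

\begin{theorem}\label{the:pspace}
Fix $K\ge2$. Given a nonnegative positive definite integer matrix with blocks of
size at most two, an initial partition and two points, it is PSPACE-complete to
decide whether the \ksp{} algorithm ends with these points in different sets.
\end{theorem}

\subsection{Diagonal matrices}

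For two sets, the block size in the last two theorems is the smallest that allows
a long run. This is proved in Appendix D.

\begin{theorem}\label{the:diagonal}
If $K=2$ and $G$ is a real diagonal matrix, then every sequence of improving moves
has length $O(n^3)$.
\end{theorem}

\section{Beyond the cyclic order}

The counter relies on the order in which the points are visited. One might hope to
avoid it by shuffling the points, or by always making the best move. The following
theorem rules out a polynomial bound for every rule of this kind.

\begin{theorem}\label{the:rings}
For all $K\ge2$ and $N\ge1$, there are a positive definite integer matrix $G$ on
$n=20N+K+9$ points and an initial partition with the following properties.
\begin{itemize}
\item[(i)] Each block is a point, an edge, or a cycle of length at most 20. The
elements of $G$, some of which are negative, have absolute value at most
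$n^{O(1)}3^N$.
\item[(ii)] At each of the first $11(3^N-1)$ steps from the initial partition,
there is exactly one improving move.
\item[(iii)] One point makes at least $3^N-1$ moves in every improving sequence
from the initial partition to a local optimum. Hence the \ksp{} algorithm needs at
least $3^N-1$ iterations, even if a new visiting order is chosen in each iteration.
\end{itemize}
\end{theorem}

We first prescribe the run and then build a machine that has no other choice. The
machine consists of cycles, called {\em rings} $0,1,\ldots,N$. Each ring passes one
unsatisfied coupling around, as in the twisted ring (Johnson) counter of digital
design. Gadgets of geometrically growing size that wake one another are familiar
from \cite{vattani,mvr}. Our rings, however, share no edges, and each must address
the next one through the register without disturbing the others.

Let
\begin{equation}\label{eq:levels}
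Y_k=-6k,\qquad H_k=68\cdot3^{k-1}-44-6k .
\end{equation}
Table \ref{tab:steps} defines ten steps $(k,1),\ldots,(k,10)$ for every $k\ge1$,
and one more step $\gamma$. For each step it gives the ring that fires, the
register before and after, and the {\em excess} $e$, by which the register is to
exceed the threshold.

\begin{table}[t]
\centering
\caption{The steps of the prescribed run.}
\label{tab:steps}
\begin{tabular}{|c|c|c|c|c|}
\hline
step & ring & $z$ before & $z$ after & $e$\\ \hline
$(k,1)$ & $k-1$ & $Y_{k-1}$ & $H_k+2$ & 5\\
$(k,2)$ & $k$ & $H_k+2$ & $Y_k$ & 1\\
$(k,3)$ & $k$ & $Y_k$ & $H_k+6$ & 1\\
$(k,4)$ & $k-1$ & $H_k+6$ & $Y_k$ & 3\\ \hline
$(k,5)$ & $k$ & $Y_k$ & $Y_k$ & 1\\
$(k,6)$ & $k$ & $Y_k$ & $Y_k+2$ & 5\\
$(k,7)$ & $k-1$ & $Y_k+2$ & $Y_k$ & 1\\
$(k,8)$ & $k-1$ & $Y_k$ & $Y_k+6$ & 1\\
$(k,9)$ & $k$ & $Y_k+6$ & $H_k$ & 3\\
$(k,10)$ & $k-1$ & $H_k$ & $Y_{k-1}$ & 1\\ \hline
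$\gamma$ & $0$ & $0$ & $0$ & 1\\ \hline
\end{tabular}
\end{table}

Write $\alpha_k$ for the steps $(k,1),\ldots,(k,4)$ and $\beta_k$ for the steps
$(k,5),\ldots,(k,10)$. The prescribed run consists of {\em rounds} $t=1,2,\ldots$.
Round $t$ is
\begin{equation}\label{eq:round}
\alpha_1\alpha_2\cdots\alpha_\kappa\,\beta_\kappa\cdots\beta_2\beta_1\,\gamma ,
\end{equation}
where $\kappa$ is the largest integer such that $3^{\kappa-1}$ divides $t$.

While rings $k-1$ and $k$ interact, the rings with larger indices stay still
because their thresholds are too high. The rings with smaller indices have low
thresholds, but the register rises above these only when the phase is wrong for
them. The machine and the full proof are given in Appendix E.

\section{Conclusion}

We have shown that sparsity alone gives no subexponential bound on the factor $I$
in the running time of the \ksp{} algorithm. From a worst-case initial partition,
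blocks of size two give exponentially long runs and a PSPACE-complete prediction
problem. Signed blocks of size at most 20 give exponentially long runs under every
rule for choosing improving moves. For $K=2$, size two is optimal for the first
statement, and the optimal size for the second lies between 2 and 20. Our results
do not cover random initial partitions, or diagonal matrices with $K\ge3$.

\section*{Appendix A}

This appendix contains the proof of Lemma \ref{lem:machine}. We write $\|G\|$ for
the sum of the absolute values of the elements of $G$. Note that $F$ is linear in
$G$ and that $|F|\le\|G\|$.

First let $K=2$. The signs add up to $1$, so $n=\ell+4$ is odd, say $n=2h+1$. We
call the last four points {\em anchors} and give them the signs $+1,+1,-1,-1$. They
have no couplings. Their centers are zero, except that $a_{\ell+1}$ is chosen to
make $\sum_{i=1}^na_i\sigma_i$ equal to the initial register.

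For any partition with sign vector $\sigma$, put
\[
\mu=\sum_{i=1}^n\sigma_i,\qquad z=\mu\sum_{i=1}^na_i\sigma_i .
\]
Initially these are the phase and the register. Call the partition {\em legal} if
$\mu=\pm1$ and the anchors have their initial signs. A move from a legal partition
leads to a legal partition if and only if it moves a cell $i\le\ell$ with
$\sigma_i=\mu$. Such a move changes $\mu$ to $-\mu$ and $z$ to $2a_i-z$, as in
(\ref{eq:fire}).

Let $G_1$ have the off-diagonal elements $w_{ij}$, and choose its diagonal so that
row $i$ adds up to $na_i$. Write $F_1$ for its objective. The indicator vectors of
the two sets are $({\bf1}\pm\sigma)/2$, and their sizes are $(n\pm\mu)/2$. Hence
\[
F_1=\frac{n({\bf1}^TG_1{\bf1}+\sigma^TG_1\sigma)-2\mu\,{\bf1}^TG_1\sigma}
{n^2-\mu^2}.
\]
On legal partitions, this equals a constant plus
\[
\frac{2n}{n^2-1}\Big(\sum_{i<j}w_{ij}\sigma_i\sigma_j-z\Big).
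\]
Moving a cell $i$ with $\sigma_i=\mu$ changes the expression in parentheses by
$-2(\theta_i-a_i)+2(z-a_i)=2(z-\theta_i)$. So this move increases $F_1$ if and only
if the cell is enabled.

It remains to forbid all other moves. Let $G_0$ be zero except for the block
$\left(\begin{smallmatrix}-2&1\\1&-2\end{smallmatrix}\right)$ on each of the two
pairs of anchors with equal signs. Its objective is $F_0=-2/h-2/(h+1)$ on every
legal partition. Moving a cell out of the smaller set gives
$F_0=-2/(h-1)-2/(h+2)$. Moving an anchor gives $F_0=-2/s-4/(n-s)$ for some $s$.
Both values are strictly smaller, since $1/s+1/(n-s)$ is minimized exactly at $s=h$
and $s=h+1$. The loss is a fraction with denominator at most $n^4$, so it is at
least $n^{-4}$. Therefore
\[
G_2=G_1+(2n^4\|G_1\|+1)\,G_0
\]
satisfies (ii).

For $K>2$, add $K-2$ isolated points with diagonal elements $5\|G_2\|$, each in a
set of its own. They cannot move. Moving another point into one of these sets loses
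$\frac52\|G_2\|$ on that diagonal element and gains at most $2\|G_2\|$ elsewhere.

Finally, add $\|G_2\|+1$ to every diagonal element. This adds a constant to $F$.
The matrix now has a positive diagonal and is strictly diagonally dominant, so it
is positive definite. Properties (i) and (iii) follow from the construction.

\section*{Appendix B}

Here we prove Theorem \ref{the:counter}. For use in Appendix C, we allow any even
$P\ge0$ and any list $\Pi$ with the following two properties. Its intervals lie
above $-10$. In each iteration in which it receives $z=P+2$, it returns $z=2$ after
an even number of firings. The empty list has these properties for $P=0$.

From (\ref{eq:lengths}), we have $c_k\ge10$ and $c_{k+1}=3c_k+4$. We claim that
the following holds in the free run at the start of iteration $t$, for
$1\le t\le3^N$. The register is $0$, all the links $T_{k,r}$ are empty, and
$B_{k,r}$ is empty if and only if the ternary digit of $t-1$ with weight $3^{k-1}$
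is at least $r$.

The claim holds for $t=1$. Suppose that it holds for some $t<3^N$, and define $k$
and $r\in\{1,2\}$ by $t\equiv r3^{k-1}\pmod{3^k}$. Then $B_{k,r}$ is the first full
link in the visiting order, and the iteration proceeds as follows.

\begin{enumerate}
\item In the first group, the cells of empty links have positive thresholds. So
the first cell to fire is that of $B_{k,r}$, which gives $z=c_k-2$. The next cell
fills $T_{k,r}$ and gives $z=-4$, which is below all the intervals of this group.
\item The single cell $[-5,-5]$ gives $z=-6$.
\item In the second group, all thresholds are positive except that of the full
link $T_{k,r}$. Its cell fires and gives $z=c_k-8$.
\item For $i=k-1,\ldots,1$, the register arrives at the cells with index $i$ with
the value $c_{i+1}-8=3c_i-4$. Filling $B_{i,2}$ gives $2c_i-6$, and filling
$B_{i,1}$ gives $c_i-8$. For every $i\le k$, the empty links among $T_{i,1}$ and
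$T_{i,2}$ have the threshold $c_i-7$ and do not fire.
\item The list $\Pi$ receives $c_1-8=P+2$ and returns $2$. The last cell gives
$z=0$.
\end{enumerate}
This proves the claim for $t+1$.

In iteration $3^N$, all the links of the counter are empty. The cell $[-5,-5]$
fires and gives $z=-10$, after which no cell fires again. So the free run stops
after iteration $3^N+1$.

We now check (P) for the cells outside $\Pi$. Every iteration $t<3^N$ has an odd
number of firings, so the phase at the $p$th firing of iteration $t$ is
$(-1)^{t+p}$.
\begin{itemize}
\item The first cell of $B_{k,r}$ and the two cells of $T_{k,r}$ fire when
$t\equiv r3^{k-1}\pmod{3^k}$, with $p=1,2,4$ respectively.
\item The second cell of $B_{k,r}$ fires when $3^k$ divides $t$ and $t<3^N$. Here
$p$ is odd for $r=2$ and even for $r=1$.
\item Each single cell fires in consecutive iterations from $t=1$ on, always with
$p$ odd.
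\end{itemize}
In each case the iterations form a progression with an odd difference, and the
parity of $p$ is fixed. So the phases alternate. The first phase is the sign listed
in Table \ref{tab:counter}.

When $\Pi$ is empty, there are $8N+2$ cells and their signs add up to $2$. We add
one idle cell with sign $-1$. Lemma \ref{lem:machine} and Proposition
\ref{prop:free} then give the theorem. The matrix is nonnegative because the
couplings are nonnegative and the diagonal is positive.

\section*{Appendix C}

Here we prove Theorem \ref{the:pspace}. The problem is in PSPACE because the
algorithm can be simulated while storing one partition.

For hardness, take a polynomial-space Turing machine that always halts, together
with an input. Let $f:\{0,1\}^s\to\{0,1\}^s$ be a circuit of polynomial size for its
transition function. We arrange that halting configurations are fixed by $f$ and
have first bit $1$ exactly when they accept. Let $\xi_0$ be the initial
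configuration and $\xi_{j+1}=f(\xi_j)$. We must determine the first bit of $\xi_j$
for some $j\ge2^s$. We use the counter with $N=s+1$ and a suitable list $\Pi$.

{\em Instructions.} A link holds the bit $1$ if it is full and $0$ otherwise. The
list $\Pi$ is a sequence of {\em instructions}. Each has a fixed even offset $\zeta$
and receives $z=\zeta+4b$, where $b$ is a bit. Table \ref{tab:instr} lists the cells
of each instruction, with $\zeta$ subtracted from their intervals. The first cell
of READ$(L)$ and of WRITE$(L)$ belongs to the link $L$, which has length 12. All
other cells are single. The offset of the next instruction is $\zeta-14$ after
WRITE and $\zeta-6$ otherwise.

\begin{table}[ht]
\centering
\caption{The instructions. WRITE is only applied to an empty link.}
\label{tab:instr}
\begin{tabular}{|l|l|l|}
\hline
name & cells & effect\\ \hline
NOT & $[-1,-1]$ & $b\leftarrow\neg b$\\
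SET & $[1,1],[-1,-1]$ & $b\leftarrow1$\\
READ$(L)$ & $[-7,5],[1,1],[-1,-1]$ & $b\leftarrow\neg(b\wedge L)$, $L\leftarrow0$\\
WRITE$(L)$ & $[-9,3],[-7,-7]$ & $L\leftarrow b$\\ \hline
\end{tabular}
\end{table}

To verify the table, follow $z-\zeta$ in the free run. NOT maps $0$ to $-2$ and $4$
to $-6$. SET maps both values to $-2$. If $L$ is full, the first cell of READ$(L)$
acts as NOT and the other two do not fire. If $L$ is empty, the first cell does not
fire and the other two act as SET. WRITE$(L)$ maps $4$ to $-10$ by filling $L$, and
it maps $0$ to $-14$ by its second cell. In every case, {\em exactly one} cell
fires.

{\em Gates.} A {\em gate} consists of the instructions READ$(L)$, NOT for each of
its input links $L$, then WRITE$(L)$, NOT for each of its output links $L$, and
finally SET, SET. It starts and ends with $b=1$. If $y$ is the conjunction of its
inputs, it empties the inputs and writes $y,\neg y,y,\ldots$ to the outputs. Gates
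therefore provide conjunction, negation and fan-out. An unwanted output is read by
a gate without outputs. Each gate has an even number of instructions, with READ and
WRITE at odd places.

{\em The list $\Pi$.} We use links $U_i,V_i,W_i$ for $1\le i\le s$. The list has
three parts.
\begin{itemize}
\item[(a)] For each $i$, a gate that copies $U_i$ to $V_i$.
\item[(b)] One SET, then for each $i$ a gate that copies $W_i$ to $U_i$, and then
one more SET.
\item[(c)] Gates, in topological order, that read $V$ and write $f(V)$ to $W$.
\end{itemize}
Every link is read by one instruction and written by one instruction. Initially
$U=W=\xi_0$, and the other links of $\Pi$ are empty.

Let $P$ be the total decrease of the offset, and let the first offset be $P-2$.
Then $\Pi$ takes $z=P+2$ to $z=2$ with an even number of firings. All offsets are at
least $-2$, so all intervals lie in $[-3,\infty)$. Thus Appendix B applies. By
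induction, at the start of iteration $t\le3^N$,
\begin{equation}\label{eq:delay}
U=\xi_{\lfloor(t-1)/2\rfloor},\qquad W=\xi_{\lfloor t/2\rfloor},
\end{equation}
and the other links of $\Pi$ are empty. Since $U$ and $W$ are read before they are
written, each WRITE finds its link empty.

{\em Signs.} An even number of firings precedes $\Pi$ in each iteration $t<3^N$. So
the $p$th instruction fires at phase $(-1)^{t+p}$. We give its cells the initial
sign $(-1)^{p+1}$, except that the cells of part (b) that do not fire in iteration
$1$ get $(-1)^p$. These signs are computable in polynomial time.

The signs agree with the initial states of the links. Indeed, a linked cell outside
(b) has $p$ odd and sign $+1$. The cells of $U_i$ and $W_i$ in (b) have $p$ even,
and they have sign $-1$ exactly when the $i$th bit of $\xi_0$ is $1$.

By (\ref{eq:delay}), within the range $1\le t<3^N$, the same cells of (a) and (c)
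fire in iterations $2j-1$ and $2j$. The same cells of (b) fire in iterations $2j$
and $2j+1$. Hence the iterations in which a given cell fires alternate in parity.
The first of them is odd in (a) and (c), and it is $1$ or even in (b). This proves
(P).

We add idle cells and apply Lemma \ref{lem:machine} and Proposition
\ref{prop:free}. No cell of $\Pi$ fires from iteration $3^N$ on, so the algorithm
ends with $U=\xi_j$ for $j=(3^N-1)/2\ge2^s$. The two points of $U_1$ end in
different sets if and only if the Turing machine accepts.

\section*{Appendix D}

Here we prove Theorem \ref{the:diagonal}. Call $g(x,x)$ the {\em value} of $x$.
Adding a constant to all the values adds a constant to $F$, so we may assume that
they add up to zero. If the two sets have equal sizes, then $F=0$. Otherwise, let
$t<n/2$ be the size of the smaller set. The sum of its values is $F\phi(t)$, where
\[
\phi(t)=\Big(\frac1t-\frac1{n-t}\Big)^{-1}
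\]
is positive and increasing. Below, $d$ is the value of the moved point, and $F<F'$
are the objectives before and after the move.

For even $n$, call a move {\em special} if it starts or ends with equal sizes.
Since $F=0$ occurs at most once, there are at most two special moves. For $n=2h+1$,
call a move {\em special} if the smaller set has size $h$ both before and after it.
The new smaller set is then the complement of the old one together with the moved
point, so $d=-(F+F')\phi(h)$. This strictly decreases from each special move to the
next, so there are at most $n$ of them.

In a stretch without special moves, the same set remains the smaller one. Put
$\delta_t=\phi(t+1)-\phi(t)>0$. A removal that takes its size from $t+1$ to $t$
satisfies
\[
d=F\phi(t+1)-F'\phi(t)<F\delta_t ,
\]
and an insertion that takes its size from $t$ to $t+1$ satisfies
\[
d=F'\phi(t+1)-F\phi(t)>F'\delta_t .
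\]
For each $t$, these two kinds of moves alternate. Pair each removal with the next
insertion for the same $t$. As the objective increases, the inserted point has a
larger value than the removed point. At most two moves for each $t$, and at most
$n$ in total, remain unpaired.

Rank the points from $1$ to $n$ by value. The sum of the ranks in the smaller set
lies between $0$ and $n^2$. Each pair raises it by at least $1$, and each unpaired
move lowers it by at most $n$. So a stretch has at most $2n^2$ pairs. There are at
most $n+1$ stretches, which gives $O(n^3)$ moves.

\section*{Appendix E}

Here we prove Theorem \ref{the:rings}. Number the steps of the prescribed run
$j=1,2,\ldots$. By Table \ref{tab:steps} and (\ref{eq:round}), each step starts at
the value where the previous one ends. Say that step $j$ takes $z_j$ to $z_{j+1}$
with excess $e_j$. Its phase is $(-1)^{j-1}$. All the $z_j$ are even, and $z_1=0$.

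{\em Periods.} The words $\alpha_k$ and $\beta_k$ have even lengths, and each round
has an odd length. So in round $t$, the phase of step $(k,p)$ is $(-1)^{t+p}$ and
that of $\gamma$ is $(-1)^{t+1}$.

The words $\alpha_k$ and $\beta_k$ occur in round $t$ exactly when $3^{k-1}$
divides $t$. Hence the steps of ring $k$ repeat every $3^k$ rounds, and they repeat
with the opposite phases because $3^k$ is odd. For $k\ge1$, one period has $b=20$
steps: three times the five steps of ring $k$ in $\alpha_k\beta_k$, and once its
five steps in $\alpha_{k+1}\beta_{k+1}$. For ring $0$, one period has $b=6$ steps.

Let $E_k=H_k-Y_k=68\cdot3^{k-1}-44$. In $\alpha_k\beta_k$, the quantities
$z_j-z_{j+1}-2e_j$ add up to $-E_k-22$ over the steps of ring $k$, and to $E_k-22$
over those of ring $k-1$. The step $\gamma$ contributes $-2$. Since
\[
E_{k+1}-22=3(E_k+22),\qquad E_1-22=2,
\]
we have, over one period of any ring,
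\begin{equation}\label{eq:balance}
\sum_j(z_j-z_{j+1}-2e_j)=0 .
\end{equation}

{\em The rings.} For each $k\le N$, ring $k$ has cells $v_1,\ldots,v_b$, and $v_i$
is to perform the $i$th step of every period. Let $j$ be that step in the first
period. Give $v_i$ the initial sign $(-1)^{j-1}$, and put
\[
a_i=\frac{z_j+z_{j+1}}2,\qquad q_i=\frac{z_j-z_{j+1}}2-e_j .
\]
With the center $a_i$, firing $v_i$ takes $z_j$ to $z_{j+1}$. Since the phases are
reversed in each period, the sign of $v_i$ equals the phase whenever $v_i$ is due.

Let $Z=H_{N+1}+6$. It bounds the absolute value of the register in all the steps of
these rings, so $|a_i|\le Z$ and $|q_i|\le2Z$. Define
\[
J_i=42Z+q_1+\cdots+q_i\ge2Z,\qquad 0\le i\le b .
\]
By (\ref{eq:balance}), $J_b=J_0$, so we may read indices modulo $b$. Edge $i$ joins
$v_i$ and $v_{i+1}$ by a coupling of absolute value $J_i$. Call an edge {\em broken}
if the product of its coupling and its two signs is negative. We choose the signs of
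the couplings so that initially only edge $b$ is broken.

Suppose that only edge $i-1$ is broken. Then the threshold of $v_i$ is
\begin{equation}\label{eq:next}
a_i-J_{i-1}+J_i=z_j-e_j .
\end{equation}
After $v_i$ fires, only edge $i$ is broken, and the threshold of $v_i$ is
\begin{equation}\label{eq:last}
a_i+J_{i-1}-J_i=z_{j+1}+e_j .
\end{equation}
So along the prescribed run, each ring has one broken edge. It joins the {\em last}
cell that fired (initially $v_b$) to the {\em next} cell that is due. Every other
cell has a threshold of at least $-Z+4Z$ and is not enabled. By (\ref{eq:next}),
the next cell is enabled when its step arrives.

{\em No other cell is enabled.} Let $j<j'$ be consecutive steps of one ring, and
consider the moment just before a step $u$ with $j<u\le j'$. The last cell of the
ring has the threshold $z_{j+1}+e_j$, and its sign equals the phase only if $u-j$ is
odd. The next cell has the threshold $z_{j'}-e_{j'}$, and its sign equals the phase
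only if $j'-u$ is even. We must show that the last cell is not enabled, and that the
next cell is not enabled for $u<j'$.

If $j'-j\le2$, the only case to check is the last cell at $u=j+1$, where
$z_{j+1}<z_{j+1}+e_j$. By Table \ref{tab:steps} and (\ref{eq:round}), there are just
four kinds of longer gaps.
\begin{enumerate}
\item From $(k,1)$ to $(k,4)$. The thresholds of the last and next cells are $H_k+7$
and $H_k+3$. Their signs equal the phase before $(k,2)$, where $z=H_k+2$, and before
$(k,4)$, where $z=H_k+6$.
\item From $(k,6)$ to $(k,9)$. The thresholds are $Y_k+7$ and $Y_k+3$. The signs
equal the phase before $(k,7)$, where $z=Y_k+2$, and before $(k,9)$, where
$z=Y_k+6$.
\item From $(k,4)$ to $(k,7)$. The thresholds are $Y_k+3$ and $Y_k+1$. The signs
equal the phase only before steps $(l,p)$ with $p$ odd. For $l>k$, the register
before such a step is at most $Y_l+6=Y_{l-1}\le Y_k$. It is $Y_k$ before $(k,5)$
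and $Y_k+2$ before $(k,7)$.
\item From $(k,9)$ to $(k,2)$ in a later round. The thresholds are $H_k+3$ and
$H_k+1$. The steps in between are $(k,10)$, $(k,1)$, $\gamma$ and steps $(l,p)$ with
$l<k$. Before each of them $z\le H_k$, because $0<H_l+6\le H_k$ for $1\le l<k$ and
$H_k>0$. Before $(k,2)$ we have $z=H_k+2$.
\end{enumerate}
In each case, whenever the signs equal the phase, the register is below both
thresholds for $u<j'$ and between them for $u=j'$. The fourth case also covers the
time up to the first step of a ring $k\ge1$, since its period ends with $(k,9)$.
Ring $0$ makes the first step of the run, and its last cell then has the threshold
$1>z_1$.

{\em Counting.} The rounds $1,\ldots,3^N-1$ use only the rings $0,\ldots,N$. We have
shown that exactly one cell is enabled before each of their steps. Each round has at
least 11 steps and fires every cell of ring $0$ once.

In round $t$, the phases of the steps of ring $k$ in $\alpha_k\beta_k$ add up to
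$-(-1)^t$, and those of ring $k-1$ add up to $(-1)^t$. The first period of a ring
$k\ge1$ uses the rounds $3^{k-1}$, $2\cdot3^{k-1}$ and $3^k$, so its initial signs
add up to $(1-1+1)-1=0$. Those of ring $0$ add up to $-1+1=0$. We add one idle cell
with sign $+1$, for a total of $20N+7$ cells. The theorem now follows from Lemma
\ref{lem:machine}.

\begin{thebibliography}{99}

\bibitem{hartigan} J. A. Hartigan, {\em Clustering Algorithms}. Wiley, 1975.

\bibitem{telgarsky} M. Telgarsky and A. Vattani, ``Hartigan's method: $k$-means
clustering without Voronoi,'' in {\em Proc. AISTATS}, 2010.

\bibitem{franca} G. Fran\c{c}a, M. L. Rizzo and J. T. Vogelstein, ``Kernel
$k$-groups via Hartigan's method,'' arXiv:1710.09859.

\bibitem{ksets} C.-S. Chang, W. Liao, Y.-S. Chen and L.-H. Liou, ``A mathematical
theory for clustering in metric spaces,'' arXiv:1509.07755.

\bibitem{source} C.-S. Chang, C.-T. Chang, D.-S. Lee and L.-H. Liou, ``\ksp{}: a
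linear-time clustering algorithm for data points with a sparse similarity
measure,'' arXiv:1705.04249.

\bibitem{vattani} A. Vattani, ``$k$-means requires exponentially many iterations
even in the plane,'' {\em Discrete Comput. Geom.}, vol. 45, 2011.

\bibitem{roughgarden} T. Roughgarden and J. R. Wang, ``The complexity of the
$k$-means method,'' in {\em Proc. ESA}, 2016.

\bibitem{mvr} B. Manthey and J. van Rhijn, ``Worst-case and smoothed analysis of the
Hartigan--Wong method for $k$-means clustering,'' arXiv:2309.10368.

\bibitem{mmrs} B. Manthey, N. Morawietz, J. van Rhijn and F. Sommer, ``Complexity of
local search for Euclidean clustering problems,'' arXiv:2312.14916.

\bibitem{poljak} S. Poljak, ``Integer linear programs and local search for
max-cut,'' {\em SIAM J. Comput.}, vol. 24, 1995.

\bibitem{monien} B. Monien and T. Tscheuschner, ``On the power of nodes of degree
four in the local max-cut problem,'' in {\em Proc. CIAC}, 2010.

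\bibitem{michel} L. Michel and A. Scott, ``Superpolynomial smoothed complexity of
3-FLIP in Local Max-Cut,'' arXiv:2310.19594.

\bibitem{kcj} A. Kaznatcheev, D. A. Cohen and P. G. Jeavons, ``Representing fitness
landscapes by valued constraints to understand the complexity of local search,''
arXiv:1907.01218.

\bibitem{hhh} S. Heimann, H. P. Hoang and S. Hougardy, ``Exponential local search in
bounded-occurrence MAX-CSP,'' arXiv:2610.16898.

\bibitem{kv} A. Kaznatcheev and W. Volgering, ``All ascents exponential from valued
constraint graphs of pathwidth three,'' arXiv:2601.16156.

\bibitem{cohen} D. A. Cohen, P. G. Jeavons, A. Kaznatcheev, M. van Marle and
S. Vazquez Alferez, ``Binary constraints on one additional variable can create
exponential ascents for local search,'' arXiv:2605.12425.

\end{thebibliography}

\end{document}
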